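# Sharp ensemble size for the localized ensemble Kalman filter update step with exact observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Localization is the usual way to run the ensemble Kalman filter (EnKF) with fewer members than observations. For negligible observation errors, Kovalenko, Mannseth and Nævdal found the distribution of the sampling error of one unlocalized update. Their result requires the ensemble size $N_e$ to be much larger than the number of observations $N_d$. We determine how far Schur product localization can lower this requirement. The forecast is a stationary Gaussian field on a periodic grid, observed exactly on a regular subgrid. Both grids are refined, with $N_e=o(N_d)$. The field and the compactly supported taper have positive spectra with power-law tails, of smoothness $\nu$ and $\mu\ne\nu$, respectively. We prove that some deterministic localization radius makes the sampling error negligible relative to the posterior spread if and only if $N_e/N_d^{\nu/\mu}\to\infty$. Far below this size, the error stays above an explicit floor for every such radius. For the two-dimensional spherical covariance and the Gaspari–Cohn taper, the critical size is $N_d^{1/3}$. Above it, the smallest squared relative error is of order $N_d^{1/4}N_e^{-3/4}$.

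## 1 Introduction

History matching adjusts the uncertain fields of a reservoir model to measured data, and the ensemble Kalman filter [5] is a standard tool for this task. Each ensemble member costs one simulation. A gridded data set, such as a seismic survey, can therefore contain many more values than the ensemble has members. It is important to know how many members such a data set calls for.

Consider one analysis step. The forecast is $\mathcal N(\theta^f,C)$ on $\mathbb R^M$, and the matrix $H$ selects $N_d$ components, which are measured without error. For a covariance matrix $B$, write

$$B_H=HBH^T,\qquad K(B)=BH^TB_H^{-1}.\tag{1}$$

The Kalman filter adds $K\delta$ to the forecast mean, where $K=K(C)$ and $\delta=d-H\theta^f$ is the data mismatch. The posterior covariance is $C^a=(I-KH)C$. The EnKF uses a gain $\tilde K$ computed from the sample covariance $\tilde C$ of $N_e$ members.

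As in [12], we leave out the error in the forecast mean, so that the sampling error is $(\tilde K-K)\delta$. We draw $\delta$ from $\mathcal N(0,C_H)$, independently of the ensemble, and compare the error with the posterior spread:

$$\mathcal E=\frac{\|(\tilde K-K)\delta\|^2}{\operatorname{tr}C^a}.\tag{2}$$

Kovalenko, Mannseth and Nævdal [12] derived the distribution of the numerator for $\tilde K=K(\tilde C)$ and fixed $\delta$. They illustrated it on two-dimensional fields with spherical covariance. Their Eq. 18 and the mean of the inverse Wishart distribution give

$$\mathbb E\,\mathcal E=\frac{N_d}{N_e-N_d-2},\qquad N_e>N_d+2.\tag{3}$$

Since Eq. 3 is exact, an improvement must come from changing the update. The standard change, which [12] mentions but leaves aside, is localization [11]:

$$\tilde K=K(\tilde B),\qquad \tilde B=R\circ\tilde C.\tag{4}$$

Here $\circ$ is the entrywise (Schur) product, and the taper $R$ vanishes beyond a radius of $L$ grid cells. The most common taper is that of Gaspari and Cohn [9].

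Tapered sample covariances were studied in [6]. Ensemble sizes that grow only logarithmically with the dimension are sufficient for several localized filters, see [1, 2, 16] and, recently, [3]. These results assume a positive definite measurement error covariance and short-range or sparse correlations. They do not cover dense exact data from a field with a fixed correlation range.

For a known covariance, a fixed and sufficiently smooth taper gives asymptotically optimal kriging [7]. The losses caused by tapering are discussed in [15]. For an estimated covariance, degrees-of-freedom arguments suggest that the number of observations within the radius should not greatly exceed $N_e$ [10, 13]. We know of no earlier lower bound on the ensemble size, in this setting, that holds for all radii.

In the current paper, we obtain such a bound and show that it is attained. We work on a $D$-dimensional periodic grid with a regular observation layout and $N_e=o(N_d)$. The spectra of the field and the taper decay like $|\xi|^{-D-2\nu}$ and $|\xi|^{-D-2\mu}$, and the radius is any deterministic sequence. For $\mu\ne\nu$, the requirement $N_e\gg N_d$ of Eq. 3 is replaced by

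$$N_e\gg N_d^{\nu/\mu},$$

which is necessary and sufficient for $\mathcal E\to0$ with a suitable radius (Theorem 3). In particular, a taper rougher than the field never achieves $\mathcal E\to0$ in this regime.

The obstruction is that a small ensemble is forgotten. Up to terms of small rank and small norm, the gain is that of interpolation with the taper alone. This gives an explicit error floor, even for non-Gaussian or designed ensembles that satisfy mild moment and variance conditions (Theorem 1). For the two-dimensional spherical model and the Gaspari–Cohn taper, we also find the optimal radius and the order of the optimal error (Theorem 4).

Section 2 specifies the model and collects the matrix results that we need. Section 3 derives the lower and upper bounds. Section 4 treats examples, and Section 5 gives a summary.

## 2 Some properties of circulant and random matrices

Fix integers $D\ge1$ and $q\ge2$, and let $N\to\infty$ through multiples of $q$. The state is a field on $\Gamma=(\mathbb Z/N\mathbb Z)^D$, and the observed sites are $q\Gamma$. Thus $M=N^D$ and $N_d=M/q^D$.

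Call a continuous, real, even function $\phi$ on $\mathbb R^D$ a *profile of smoothness* $s>0$ if the following hold:

- $\phi(x)=O(|x|^{-D-1})$ at infinity.
- The transform $\hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi\cdot x}dx$ is positive.
- $\hat\phi(\xi)/\Phi_\phi(\xi)\to1$ as $|\xi|\to\infty$, where $\Phi_\phi$ is positive, continuous away from 0, and homogeneous of degree $-D-2s$.

Matérn covariances, isotropic or not, are examples. Further examples are verified in Section 4.

**Standing assumptions.** The function $c$ is a profile of smoothness $\nu$, and $\rho$ is a profile of smoothness $\mu$. Moreover, $\rho(x)=(w*w)(x,0)$ for a real even $w\in L^2(\mathbb R^{D'})$, $D'\ge D$, supported in the ball of radius $1/2$ about the origin. The forecast covariance and the taper are

$$C_{xy}=N^{2\nu}\sum_{z\in\mathbb Z^D}c\Big(\frac{x-y+Nz}{N}\Big),\qquad R_{xy}=L^{2\mu}\sum_{z\in\mathbb Z^D}\rho\Big(\frac{x-y+Nz}{L}\Big).\tag{5}$$

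The gain is given by Eq. 4. The radius $L$ and the ensemble size are deterministic sequences, with $2\le N_e=o(N_d)$.

The prefactors in Eq. 5 do not affect $\mathcal E$, and neither would multiplicative inflation. All radii $L\le1$ give the same gain, so we take $L\ge1$. Put

$$n=N_e-1,\qquad \ell=\min(L,n^{1/D}).$$

The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, $L$ and $n$. We write $X\lesssim_PY$ if $X/Y$ is bounded in probability. The matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

### 2.1 Circulant matrices

A circulant matrix on $\Gamma$ is diagonal in the Fourier basis. Its eigenvalues $b(\xi)$, indexed by $\xi\in(N^{-1}\mathbb Z/\mathbb Z)^D\subset\mathbb T^D$, form its *symbol*. For $\xi\in\mathbb T^D$, let $|\xi|$ be the distance to $\mathbb Z^D$. The diagonal entries of the matrix equal $\langle b\rangle=M^{-1}\sum_\xi b(\xi)$. A Schur product has the symbol $(a*b)(\xi)=M^{-1}\sum_\eta a(\xi-\eta)b(\eta)$.

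By Poisson summation, the symbols of $C$ and $R$ are

$$\begin{aligned}f(\xi)&=N^{D+2\nu}\sum_z\hat c(N(\xi+z))\asymp(N^{-1}+|\xi|)^{-D-2\nu},\\ g(\xi)=g_L(\xi)&=L^{D+2\mu}\sum_z\hat\rho(L(\xi+z))\asymp(L^{-1}+|\xi|)^{-D-2\mu}.\end{aligned}\tag{6}$$

Both are bounded below by a positive constant. In particular, $\tilde B$ is invertible whenever $\tilde C$ has a positive diagonal. We have $\langle f\rangle\asymp N^{2\nu}$, and $\langle g\rangle\asymp L^{2\mu}$ for $L\le N$. For $1\le k\le N$, $s>0$ and fixed $a>0$, counting lattice points gives

$$\#\{|\eta|\le1/k\}\asymp Mk^{-D},\qquad M^{-1}\sum_{|\eta|>s}|\eta|^{-D-a}\lesssim s^{-a}.\tag{7}$$

As $N\to\infty$ and $L\to\infty$, respectively, uniformly away from $\xi=0$,

$$f\to f_\infty=\sum_z\Phi_c(\cdot+z),\qquad g_L\to g_\infty=\sum_z\Phi_\rho(\cdot+z).\tag{8}$$

Interpolation on a lattice is described by aliasing, cf. [14]. The *class* of $\xi$ consists of the $q^D$ frequencies $\xi+q^{-1}\mathbb Z^D$. A member with the smallest $|\xi|$ is called *leading*. All other members satisfy $|\xi|\ge1/(2q)$. Let $b^\Sigma(\xi)$ be the sum of $b$ over the class of $\xi$, and put $p_b=b/b^\Sigma$.

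In the Fourier basis, $H^TH$ is block diagonal, with one block $q^{-D}\mathbf 1\mathbf 1^T$ per class. Hence, for a circulant $B$ with positive symbol $b$, the matrix $B_H$ has eigenvalues $q^{-D}b^\Sigma$, and $K(B)H$ has blocks $p_b\mathbf 1^T$. It follows that

$$\mathbb E\|(K(B)-K)\delta\|^2=\sum_\xi f^\Sigma(p_b-p_f)^2.\tag{9}$$

The block of $(I-K(B)H)B$ is positive semidefinite, and its trace is

$$\sum_{\text{class}}b\,(1-p_b)\le2\sum_{\text{non-leading}}b.\tag{10}$$

By Eq. 10 with $b=f$ and bounded convergence, $\operatorname{tr}C^a/M\to\sigma^2$, where $\sigma^2$ and the floor constant $\gamma$ are defined by

$$\sigma^2=\int_{\mathbb T^D}f_\infty(1-p_{f_\infty})\,d\xi,\qquad \gamma=\frac1{\sigma^2}\int_{\mathbb T^D}f_\infty^\Sigma\,(p_{g_\infty}-p_{f_\infty})^2\,d\xi.\tag{11}$$

Here $0<\sigma^2<\infty$ and $\gamma\in[0,\infty]$. Near zero, $1-p_{f_\infty}\asymp|\xi|^{D+2\nu}$ and $1-p_{g_\infty}\asymp|\xi|^{D+2\mu}$. Therefore $\gamma>0$ whenever $\mu\ne\nu$.

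### 2.2 Random matrices

For a *Gaussian ensemble*, that is, $N_e$ independent draws from the forecast distribution, the sample covariance can be represented as

$$\tilde C=\frac1n\sum_{i=1}^nX_iX_i^T,\qquad X_i\sim\mathcal N(0,C)\text{ independent}.\tag{12}$$

We need three results.

*Small values of a Gaussian norm.* If $Y$ is Gaussian, with any mean and with covariance $\Sigma\ne0$, then

$$P(\|Y\|^2\le t\operatorname{tr}\Sigma)\le2\sqrt t.\tag{13}$$

Indeed, $\mathbb Ee^{-s\|Y\|^2}\le\det(I+2s\Sigma)^{-1/2}\le(2s\operatorname{tr}\Sigma)^{-1/2}$. Apply Markov's inequality with $s=1/(2t\operatorname{tr}\Sigma)$.

*Local accuracy of the sample covariance.* A *window* of radius $k$ is the set of sites within maximum-norm distance $k$ of a given site. It has at most $m=(3k)^D$ elements. Suppose that the ensemble is Gaussian, that $k\ge N^a$ for some fixed $a>0$, and that $\varepsilon=6\sqrt{m/n}\le1/2$. We claim that, with probability tending to one,

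$$(1-\varepsilon)\,V\circ C\preceq V\circ\tilde C\preceq(1+\varepsilon)\,V\circ C\tag{14}$$

for every $V$ that is a sum or an integral of matrices $vv^T$, with each $v$ supported in such a window.

For $j\le n$, the singular values of a $j\times n$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt n$, except with probability at most $2e^{-t^2/2}$ [4, Theorem II.13]. Take $t=\sqrt m$. Then $(1-\varepsilon)C\preceq\tilde C\preceq(1+\varepsilon)C$ on all $M$ windows, except with probability at most $2Me^{-m/2}\to0$. Since $vv^T\circ\tilde C=\operatorname{diag}(v)\tilde C\operatorname{diag}(v)$, Eq. 14 follows.

The taper $R$ has the required form with $k=L$. It is the integral of $v_{s,t}v_{s,t}^T$ over $s\in[0,N/L)^D$ and $t\in\mathbb R^{D'-D}$, where

$$v_{s,t}(x)=L^\mu\sum_zw\big((x+Nz)/L-s,\,t\big).$$

The matrix $R^2$ also has this form, since each column of $R$ is supported in a window of radius $L$.

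*Removing the large eigenvalues of the taper.* For this result, $\tilde C$ may be any random positive semidefinite matrix such that, for a constant $A$,

$$\operatorname{rank}\tilde C\le n,\qquad \mathbb E\tilde C\preceq AC.\tag{15}$$

Let $G$ be the circulant matrix with symbol $h=\min(g,\kappa)$. For every $\tau>0$, every sufficiently large fixed $\kappa$ and all large $N$, we claim that

$$\tilde B=G\circ\tilde C+Z_1+Z_2,\qquad \operatorname{rank}Z_1\le\tau M,\qquad Z_2\succeq0,\qquad \mathbb E\operatorname{tr}Z_2\lesssim M\ell^{2\mu}.\tag{16}$$

The last constant may depend on $\tau$, $\kappa$ and $A$.

By Eq. 6, $g-h$ is supported in $|\eta|\le\epsilon_\kappa$, where $\epsilon_\kappa\to0$ as $\kappa\to\infty$. Let $k=an^{1/D}$ with a constant $a\ge1$. Then $k\le N$ for large $N$. Split $g-h$ into its parts $g'$ on $|\eta|\le1/k$ and $g''$ on $|\eta|>1/k$, with matrices $R'$ and $R''$. Let $\Pi$ be the Fourier projection onto $|\xi|>2\epsilon_\kappa$, and put

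$$Z_2=\Pi(R''\circ\tilde C)\Pi,\qquad Z_1=R'\circ\tilde C+R''\circ\tilde C-Z_2.$$

By Eq. 7,

$$\operatorname{rank}Z_1\le n\operatorname{rank}R'+2\operatorname{rank}(I-\Pi)\lesssim(a^{-D}+\epsilon_\kappa^D)M,$$

which is at most $\tau M$ for large $a$ and $\kappa$. The Schur product theorem gives $Z_2\succeq0$ and

$$\mathbb E\operatorname{tr}Z_2\le A\sum_{|\xi|>2\epsilon_\kappa}(f*g'')(\xi)\le AM\langle g''\rangle\max_{|\xi|>\epsilon_\kappa}f(\xi).$$

The maximum is bounded. Also, $\langle g''\rangle\lesssim k^{2\mu}$ by Eq. 7, and $\langle g''\rangle\le\langle g\rangle\lesssim L^{2\mu}$ if $L\le k$. This proves Eq. 16.

## 3 Bounds on the sampling error

We treat the cases $\ell=o(N^{\nu/\mu})$ and $\ell\gtrsim N^{\nu/\mu}$ by two different lower bounds, and then derive an upper bound.

### 3.1 The error floor

Assume in this subsection that $\ell=o(N^{\nu/\mu})$. The ensemble need not be Gaussian. We require that $\tilde C$ be independent of $\delta$, have a positive diagonal, and satisfy Eq. 15 and

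$$\lim_{t\to0}\ \sup_{N,y}P(\tilde C_{yy}<tC_{yy})=0.\tag{17}$$

Gaussian ensembles qualify, by Eq. 13. So does the truncation of $C$ to at most $n$ eigenvectors that include the constant one, because $f(0)/M\asymp C_{yy}$.

We approximate the gain up to terms of small rank and small norm, a device from the theory of locally Toeplitz matrices [8]. It suffices to argue along subsequences on which $L\to L_0\in[1,\infty]$. Fix $\tau>0$ and a large $\kappa$ as in Eq. 16. Then $h$ converges uniformly on $\mathbb T^D$ to the continuous function $\min(g_{L_0},\kappa)$.

Let $S$ be the diagonal part of $\tilde C$. By Eq. 16,

$$\tilde BS^{-1}=G+\Delta+(Z_1+Z_2)S^{-1},\qquad \Delta_{xy}=G_{xy}\Big(\frac{\tilde C_{xy}}{\tilde C_{yy}}-1\Big).$$

Let $J$ be the coordinate projection onto the sites where $\tilde C_{yy}\ge t\langle f\rangle$. By Eq. 17 and Markov's inequality, we can fix $t>0$ so that $\operatorname{rank}(I-J)\le\tau M$ with probability at least $1-\tau$.

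The expected sum of the singular values of $Z_2S^{-1}J$ is at most

$$\frac{\mathbb E\operatorname{tr}Z_2}{t\langle f\rangle}\lesssim M\,\frac{\ell^{2\mu}}{N^{2\nu}}=o(M).$$

To bound $\Delta J$, use the Cauchy–Schwarz inequality in the form

$$(\tilde C_{xy}-\tilde C_{yy})^2\le\tilde C_{yy}(\tilde C_{xx}+\tilde C_{yy}-2\tilde C_{xy}).$$

Together with Eq. 15 and Parseval's identity, it gives

$$\mathbb E\|\Delta J\|_F^2\le\frac{2A}{t\langle f\rangle}\sum_{x,y}G_{xy}^2(C_{yy}-C_{xy})=\frac At\sum_\xi\frac{f(\xi)}{M\langle f\rangle}\sum_\eta\big(h(\eta+\xi)-h(\eta)\big)^2.$$

The weights $f(\xi)/(M\langle f\rangle)$ sum to one. Their mass outside any fixed neighborhood of zero is $O(N^{-2\nu})$. Since $h$ converges uniformly to a continuous function, the right-hand side is $o(M)$.

Consequently, for some $t_N\to0$, the expected number of singular values of $\Delta J$ and $Z_2S^{-1}J$ above $t_N$ is $o(M)$. With probability at least $1-\tau-o(1)$, the matrix $\tilde BS^{-1}-G$ is therefore the sum of a matrix of rank at most $3\tau M$ and a matrix of norm at most $2t_N$. Multiply by $H^TG_H^{-1}$, which has bounded norm. We obtain

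$$\tilde BS^{-1}H^TG_H^{-1}=K(G)+Y_1+Y_2,\qquad \operatorname{rank}Y_1\le3\tau M,\qquad \|Y_2\|\lesssim t_N.\tag{18}$$

Since $S$ is diagonal, the columns of the left-hand side lie in the range of $\tilde BH^T$. On this range, $\tilde KH$ is the identity. Applying $\tilde KH$ to Eq. 18 and using $HK(G)=I$, we find

$$\big(\tilde K-K(G)\big)(I+HY_2)=(I-K(G)H)Y_2+(I-\tilde KH)Y_1.\tag{19}$$

We have $\|K(G)H\|\le q^{D/2}$. Thus, on the same event, $\tilde K$ equals $K(G)$ up to a matrix of rank at most $3\tau M$ and a matrix of norm $O(t_N)$. The gain $K(G)$ does not depend on the ensemble.

It remains to turn this into a bound on $\mathcal E$. Let $U_\epsilon$ be the set of frequencies at distance more than $\epsilon$ from $q^{-1}\mathbb Z^D$. It is a union of classes. Put

$$I_\epsilon=\int_{U_\epsilon}f_\infty^\Sigma\,(p_{g_{L_0}}-p_{f_\infty})^2\,d\xi.$$

If $L_0=\infty$, then $I_\epsilon\uparrow\gamma\sigma^2$ as $\epsilon\downarrow0$. If $L_0<\infty$, then $I_\epsilon\uparrow\infty$. Indeed, in that case $p_{g_{L_0}}(0)<1$, whereas $p_{f_\infty}\to1$ at zero and $f_\infty$ is not integrable there.

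Given $\gamma'<\gamma$, fix $\epsilon$ with $I_\epsilon>\gamma'\sigma^2$. Take $\kappa$ so large that $h=g$ on $U_\epsilon$. Let $Q$ be the Fourier projection onto $U_\epsilon$, and define

$$W=(\tilde K-K)HC^{1/2},\qquad W_0=(K(G)-K)HC^{1/2}Q.$$

By the block structure in Section 2.1, $\|W_0\|_F^2/M\to I_\epsilon$. Moreover, $\|W_0\|$ and $\|HC^{1/2}Q\|$ are bounded by a constant $c_\epsilon$ that does not depend on $\tau$ or $\kappa$. Write $s_j$ for singular values in decreasing order, and put $r=\lfloor3\tau M\rfloor$. Eq. 19 and Weyl's inequalities give, uniformly in $j$,

$$s_j(W)\ge s_j(WQ)\ge s_{j+r}(W_0)-O(t_N).$$

Given the ensemble, $\|(\tilde K-K)\delta\|^2$ has the generalized $\chi^2$ distribution of $\sum_js_j(W)^2\zeta_j^2$, with independent standard normal $\zeta_j$. It thus dominates a sum of the same type with deterministic weights bounded by $c_\epsilon^2$. That sum has mean at least $M(I_\epsilon-3\tau c_\epsilon^2-o(1))$ and variance $O(M)$.

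For small $\tau$, Chebyshev's inequality yields $\liminf P(\mathcal E>\gamma')\ge1-\tau$. Letting $\tau\to0$ proves the following result.

**Theorem 1** *Under the standing assumptions, let $\tilde C$ be positive semidefinite, independent of $\delta$, with a positive diagonal, and satisfying Eqs. 15 and 17. If $\min(L,n^{1/D})=o(N^{\nu/\mu})$, then*

$$P(\mathcal E>\gamma')\to1\qquad\text{for every }\gamma'<\gamma,$$

*where $\gamma$ is given by Eq. 11 and is positive for $\mu\ne\nu$. In particular, this holds for every sequence of radii when $N_e=o(N_d^{\min(1,\nu/\mu)})$.*

### 3.2 The sampling variance

Now let the ensemble be Gaussian, and assume that $\ell\gtrsim N^{\nu/\mu}$. We condition on the observed part of the ensemble, as is done in [12]. Although the localized gain has no simple matrix distribution, the update remains linear in the unobserved part.

Put $\lambda=\tilde B_H^{-1}\delta$. By Eq. 12,

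$$(\tilde K\delta)(x)=\sum_{i=1}^nX_i(x)\alpha_i(x),\qquad \alpha_i=n^{-1}RH^T(HX_i\circ\lambda).$$

The vectors $\alpha_i$ depend only on $\delta$ and $HX_1,\dots,HX_n$. The residuals $X_i-KHX_i$ are independent of these quantities and of each other, with distribution $\mathcal N(0,C^a)$. Conditionally, the sampling error is therefore Gaussian. The trace of its covariance is $\sum_xC^a_{xx}\sum_i\alpha_i(x)^2$.

At an unobserved site, $C^a_{xx}\ge\min f\gtrsim1$. With $P_u=I-H^TH$, Eq. 13 gives

$$\|(\tilde K-K)\delta\|^2\gtrsim_P\sum_i\|P_u\alpha_i\|^2=\frac1n\,\lambda^T\big[(HRP_uRH^T)\circ\tilde C_H\big]\lambda.\tag{20}$$

We first bound the matrix in brackets. The eigenvalues of $HRP_uRH^T$ are the variances of $g$ over the classes, and those of $HR^2H^T$ are the means of $g^2$. Every class contains a non-leading frequency, at which $g\lesssim1$. Since

$$(\max g-\min g)^2\ge\tfrac12\max g^2-\min g^2$$

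on each class, there are positive constants $c_1,c_2$ with

$$HRP_uRH^T\succeq c_1HR^2H^T-c_2I.$$

Let $k=c_0\ell$, where $c_0>0$ satisfies $144(3c_0)^D=1$. Then Eq. 14 applies to windows of radius $k$. Let $R_k$ be the taper of radius $k$. By Eq. 6, $R^2$ dominates a constant multiple of $R_k^2$. With probability tending to one,

$$R_k^2\circ\tilde C\succeq\tfrac12R_k^2\circ C\succeq\tfrac12(\min f)\langle g_k^2\rangle I,\qquad \max_x\tilde C_{xx}\le\tfrac32\langle f\rangle.$$

Here $\langle g_k^2\rangle\gtrsim\ell^{D+4\mu}$ by Eqs. 6 and 7, whereas $\langle f\rangle\lesssim\ell^{2\mu}$ is of smaller order. The Schur product theorem now shows that, with probability tending to one,

$$\lambda^T\big[(HRP_uRH^T)\circ\tilde C_H\big]\lambda\gtrsim\ell^{D+4\mu}\|\lambda\|^2.\tag{21}$$

Next we bound $\|\lambda\|$. Use Eq. 16 with $\tau M=N_d/4$. The matrix $G\circ\tilde C+Z_2$ is positive semidefinite, and its trace $T$ satisfies

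$$\mathbb ET\lesssim M(N^{2\nu}+\ell^{2\mu})\lesssim M\ell^{2\mu}.$$

Its observed block has at most $N_d/4$ eigenvalues above $4T/N_d$. Adding the observed block of $Z_1$ raises this count by at most $N_d/4$. So at least half of the eigenvalues of $\tilde B_H$ are at most $4T/N_d\lesssim_P\ell^{2\mu}$.

Given the ensemble, $\lambda$ is Gaussian with covariance $\tilde B_H^{-1}C_H\tilde B_H^{-1}$. By Eq. 13,

$$\|\lambda\|^2\gtrsim_P\operatorname{tr}\tilde B_H^{-2}\gtrsim_PM\ell^{-4\mu}.$$

Combining this with Eqs. 20 and 21, and with $\operatorname{tr}C^a\asymp M$, we arrive at the second lower bound.

**Theorem 2** *Under the standing assumptions, let the ensemble be Gaussian and let $\min(L,n^{1/D})\gtrsim N^{\nu/\mu}$. Then*

$$\mathcal E\gtrsim_P\min\Big(1,\frac{L^D}{N_e}\Big).$$

### 3.3 The critical ensemble size

For the upper bound, let the ensemble be Gaussian and assume that

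$$\mu>\nu,\qquad L\ge N^{2\nu/(D+2\mu)},\qquad L^D=o(n).\tag{22}$$

Put $B=R\circ C$, $\bar K=K(B)$ and $\omega=\langle f\rangle+\langle g\rangle$. The symbol of $B/\omega$ is $b=(f*g)/\omega$.

Keeping only the terms $|\eta|\le1/L$, or only the term $\eta=\xi$, in the convolution gives

$$(f*g)(\xi)\gtrsim L^{2\mu}(L^{-1}+|\xi|)^{-D-2\nu}+N^{2\nu}(L^{-1}+|\xi|)^{-D-2\mu}.$$

By Eq. 22, $\omega\lesssim L^{D+2\mu}$. Using also $\mu>\nu$, we get

$$b\gtrsim f\quad\text{for }|\xi|\ge1/L,\qquad b\gtrsim N^{2\nu}\quad\text{for }|\xi|<1/L.\tag{23}$$

The averages $\langle f\rangle$ and $\langle g\rangle$ tend to infinity, and only a bounded part of each comes from outside a fixed neighborhood of zero. Hence, uniformly away from zero,

$$f*g=\langle g\rangle(f_\infty+o(1))+\langle f\rangle(g_\infty+o(1)).\tag{24}$$

In particular, $b\lesssim1$ at non-leading frequencies.

Consider first the random part $\tilde K-\bar K$. By Eq. 14, with probability tending to one, $\tilde B=B+B^{1/2}EB^{1/2}$ with $\|E\|\le\varepsilon\lesssim(L^D/n)^{1/2}$. Since $(I-\bar KH)BH^T=0$,

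$$(\tilde K-\bar K)B_H^{1/2}=\big[(I-\bar KH)B^{1/2}\big]\,E\,\big[B^{1/2}H^TB_H^{-1/2}\big]\big[B_H^{1/2}\tilde B_H^{-1}B_H^{1/2}\big].$$

The first factor has squared norm $\|(I-\bar KH)B\|\lesssim\omega$, by Eq. 10. The last two factors have norms 1 and at most 2. Furthermore, Eq. 23 gives

$$\mathbb E\|B_H^{-1/2}\delta\|^2=\operatorname{tr}(B_H^{-1}C_H)\le\omega^{-1}\sum_\xi f/b\lesssim M/\omega.$$

It follows that

$$\|(\tilde K-\bar K)\delta\|^2\lesssim_PM\,L^D/n.\tag{25}$$

Next consider the bias, $\mathcal B=M^{-1}\mathbb E\|(\bar K-K)\delta\|^2$, which is given by Eq. 9. Both $p_b$ and $p_f$ sum to one over each class. A class with leading frequency $\xi$ therefore contributes to $M\mathcal B$ at most a constant times

$$f(\xi)\max_{\xi'\text{ non-leading}}|p_b(\xi')-p_f(\xi')|^2\lesssim\frac{f(\xi)}{b(\xi)^2}+\frac1{f(\xi)}.\tag{26}$$

By Eq. 23, this is bounded for $|\xi|\ge1/L$. By Eqs. 6, 7 and 23, the classes with $|\xi|<1/L$ together contribute to $\mathcal B$ at most

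$$O(N^{-2\nu}+L^{-2D-2\nu}).\tag{27}$$

Bounded convergence and Eq. 24 now give

$$\mathcal B\to0\quad\text{if }L/N^{\nu/\mu}\to\infty,\qquad \mathcal B\to\gamma\sigma^2<\infty\quad\text{if }L/N^{\nu/\mu}\to0.\tag{28}$$

We can now draw the conclusions, for any $\mu\ne\nu$.

*Sufficiency.* Suppose that $n/N_d^{\nu/\mu}\to\infty$. Since $n=o(N_d)$, this forces $\mu>\nu$. Choose $N^{\nu/\mu}\ll L\ll n^{1/D}$. Then Eq. 22 holds, and $\mathcal E\to0$ in probability by Eqs. 25 and 28.

*Necessity.* Suppose that $n\lesssim N_d^{\nu/\mu}$ along a subsequence, and let the radii be arbitrary. Then $\ell\lesssim N^{\nu/\mu}$. Along a further subsequence, either $\ell=o(N^{\nu/\mu})$ or $\ell\asymp N^{\nu/\mu}$. Theorem 1 in the first case, and Theorem 2 in the second, give $\mathcal E\gtrsim_P1$.

*Attainment of the floor.* Suppose that $\mu>\nu$, that $L=N^{2\nu/(D+2\mu)}$ and that $L^D=o(n)$. Then $L=o(N^{\nu/\mu})$. Let $\bar{\mathcal E}$ be defined by Eq. 2 with $\bar K$ in place of $\tilde K$. By Eq. 25, $\mathcal E^{1/2}-\bar{\mathcal E}^{1/2}\to0$ in probability. Theorem 1 then gives $\mathbb E(\gamma-\bar{\mathcal E})_+\to0$, and Eq. 28 gives $\mathbb E\bar{\mathcal E}\to\gamma$. Hence $\bar{\mathcal E}$ and $\mathcal E$ tend to $\gamma$ in probability.

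**Theorem 3** *Under the standing assumptions, which include $N_e=o(N_d)$, let the ensemble be Gaussian and let $\mu\ne\nu$.*

*(a) There is a deterministic sequence of radii for which $\mathcal E\to0$ in probability if and only if*

$$N_e/N_d^{\nu/\mu}\to\infty.$$

*(b) If $\mu>\nu$ and $N_d^{2\nu/(D+2\mu)}\ll N_e\ll N_d^{\nu/\mu}$, then the radius $L=N^{2\nu/(D+2\mu)}$ gives $\mathcal E\to\gamma$ in probability. Thus the constant in Theorem 1 is the best possible.*

## 4 Examples

### 4.1 Spherical covariance and Gaspari–Cohn taper

Up to constant factors, the spherical covariance is the self-convolution of the indicator of a ball in $\mathbb R^3$. The Gaspari–Cohn function is the self-convolution of the cone $(a-|x|)_+$ in $\mathbb R^3$ [9], where we take $a=1/2$. For support radius $a$ and $k=2\pi|\zeta|$, the transforms of the indicator and the cone are

$$\frac{4\pi(\sin ak-ak\cos ak)}{k^3},\qquad \frac{4\pi(2-2\cos ak-ak\sin ak)}{k^4}.$$

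Their squares are constant multiples of $k^{-3-2s}(1\pm\cos2ak+O(k^{-1}))$, with $s=1/2$ and $s=3/2$, respectively.

Restricting the self-convolution to a plane integrates the squared transform over the third frequency variable. The result is positive, since the zeros of the transform lie on isolated spheres. Substitute $|\zeta|=|\xi|v$. Relative to the main term, the cosine contributes a constant times

$$\int_1^\infty v^{-2-2s}(v^2-1)^{-1/2}\cos(4\pi a|\xi|v)\,dv=O(|\xi|^{-1/2}).$$

To see the bound, split the integral at $v=1+1/|\xi|$ and apply the second mean value theorem to the second part. For $D=2$, both profiles therefore satisfy

$$\hat\phi(\xi)=\text{const}\cdot|\xi|^{-2-2s}\big(1+O(|\xi|^{-1/2})\big).\tag{29}$$

One more integration treats $D=1$. In both dimensions, the standing assumptions hold with $\nu=1/2$ and $\mu=3/2$. The critical ensemble size is $N_d^{1/3}$.

The floor can be evaluated in closed form for $D=1$ and $q=2$. Up to constant factors,

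$$f_\infty=\frac1{\sin^2\pi\xi},\qquad g_\infty=\frac{3-2\sin^2\pi\xi}{\sin^4\pi\xi},$$

and Eq. 11 gives

$$\gamma=\frac9{8\pi}\int_0^{2\pi}\frac{\sin^2t\cos^2t}{(3-2\sin^2t)^2}\,dt=\frac{3(2\sqrt3-3)}{16}\approx0.087.$$

When $N_e=o(N_d^{1/3})$, the norm of the sampling error thus stays above 29% of $(\operatorname{tr}C^a)^{1/2}$ with probability tending to one, for every sequence of radii.

### 4.2 The optimal radius in two dimensions

Take $D=2$, the profiles of Section 4.1 and a Gaussian ensemble. This is the periodic counterpart of the field used in the experiments of [12]. Put

$$\Lambda=\frac{L^2}{N_e}+\frac{N_d}{L^6}.$$

We first sharpen the bias estimate, assuming Eq. 22. Let $\beta=\langle f\rangle/\langle g\rangle$, so that $\beta\asymp N/L^3$ and $\beta^2\asymp N_d/L^6$.

By Eq. 29, $f=f_\infty(1+O((N|\xi|)^{-1/2}))$ for $\xi\ne0$. The second derivatives of $f_\infty$ are $O(|\xi|^{-5})$. The symbol $g$ is even, and Eqs. 6 and 7 give

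$$M^{-1}\sum_\eta g(\eta)|\eta|^2\lesssim L,\qquad M^{-1}\sum_{|\eta|>|\xi|/2}g(\eta)\lesssim|\xi|^{-3}.$$

For $|\xi|\ge1/L$, a second-order Taylor expansion of $f_\infty$ therefore yields

$$M^{-1}\sum_{|\eta|\le|\xi|/2}f(\xi-\eta)g(\eta)=\langle g\rangle f(\xi)\Big(1+O\big((N|\xi|)^{-1/2}+(L|\xi|)^{-2}\big)\Big).\tag{30}$$

The rest of the convolution is $O(\langle f\rangle|\xi|^{-5})$. Uniformly away from zero, it equals $\langle f\rangle(g_\infty(\xi)+o(1))$, as in Eq. 24.

Write $f*g=\langle g\rangle f(1+u)$. Since $L^{-2}\lesssim\beta$, we have, for $|\xi|\ge1/L$,

$$|u(\xi)|\lesssim(N|\xi|)^{-1/2}+\beta|\xi|^{-2}.$$

Also, $1+u\gtrsim1$ there, by Eq. 23. On a class whose leading frequency $\xi$ satisfies $|\xi|\ge1/L$, it follows that $|p_b-p_f|\lesssim p_f\max|u|$. The left-hand side of Eq. 26 is then at most a constant times

$$|\xi|^3\big((N|\xi|)^{-1}+\beta^2|\xi|^{-4}\big).$$

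Sum over these classes, and add Eq. 27, in which $L^{-5}\lesssim\beta^2$. This gives

$$\mathcal B\lesssim\beta^2+N^{-1}.\tag{31}$$

For a lower bound, suppose in addition that $\beta\lesssim1$ and $L=o(N^{1/2})$. On $U_\epsilon$, the error term in Eq. 30 is $O(L^3N^{-1/2}+L)=o(\langle f\rangle)$. Hence $f*g=\langle g\rangle(f+\beta v)$, where $v\to g_\infty$ uniformly on $U_\epsilon$. On this set,

$$p_b-p_f=\frac{\beta v^\Sigma}{f^\Sigma+\beta v^\Sigma}\,(p_v-p_f).$$

Since $\gamma>0$, Eq. 9 with a small fixed $\epsilon$ gives

$$\mathcal B\gtrsim\beta^2.\tag{32}$$

If $\Lambda\to0$, then Eq. 22 holds. The weighted arithmetic–geometric mean inequality gives $\Lambda\gtrsim N_d^{1/4}N_e^{-3/4}\gtrsim N^{-1}$. Thus Eqs. 25 and 31 imply $\mathcal E\lesssim_P\Lambda$.

We now show that $\mathcal E\gtrsim_P\min(1,\Lambda)$ for arbitrary radii, again arguing along subsequences. If $\ell=o(N^{1/3})$, this follows from Theorem 1. If $\ell\gtrsim N^{1/3}$, it follows from Theorem 2, unless

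$$L^2/n=o\big(\min(1,N^2/L^6)\big).$$

In that remaining case, Eq. 22 holds and $\beta\lesssim1$. Moreover, $L^8=o(nN^2)$, so that $L=o(N^{1/2})$. By Eqs. 13 and 32, $\|(\bar K-K)\delta\|^2\gtrsim_PM\beta^2$. The random part in Eq. 25 is of smaller order, so $\mathcal E\gtrsim_P\beta^2\asymp\Lambda$.

**Theorem 4** *Let $D=2$, let $c$ be a spherical covariance and $\rho$ the Gaspari–Cohn function, and let the ensemble be Gaussian with $N_e=o(N_d)$. For every deterministic sequence of radii,*

$$\mathcal E\gtrsim_P\min(1,\Lambda),\qquad \Lambda=\frac{L^2}{N_e}+\frac{N_d}{L^6},$$

*and $\mathcal E\lesssim_P\Lambda$ whenever $\Lambda\to0$. In particular, if $N_e/N_d^{1/3}\to\infty$, the smallest attainable order of $\mathcal E$ is*

$$N_d^{1/4}N_e^{-3/4},$$

*and it is attained exactly when $L\asymp(N_eN_d)^{1/8}$.*

### 4.3 Other smoothness parameters

Admissible tapers exist for every $\mu>0$. Take $D'=D$ and

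$$\hat w=(1+|\cdot|^2)^{-(D+2\mu)/4}*\hat\chi,$$

where $\chi\ne0$ is smooth, real and even, is supported in the ball of radius $1/2$, and has $\hat\chi\ge0$. Then $\hat\rho=\hat w^2$ is positive and asymptotic to a constant times $|\xi|^{-D-2\mu}$. By Theorem 3, a sufficiently smooth taper makes the exponent $\nu/\mu$ as small as desired. The cube root in Section 4.1 therefore reflects the limited smoothness of the Gaspari–Cohn function.

In the other direction, consider a Matérn field with $\nu>3/2$ in one or two dimensions. With the Gaspari–Cohn taper, Theorem 1 applies to every sequence of radii and every ensemble size $N_e=o(N_d)$. For such fields, this taper does not lower the order of the ensemble size required by Eq. 3.

## 5 Summary and outlook

Without localization, an accurate update from $N_d$ exact observations requires $N_e\gg N_d$ [12]. For stationary Gaussian fields on a periodic grid with a regular layout, we have shown that a taper smoother than the field lowers this requirement to $N_e\gg N_d^{\nu/\mu}$, and that no deterministic radius lowers it further. Far below this size, the error is bounded below by the error of interpolation with the taper alone. In the two-dimensional spherical model, Gaspari–Cohn localization replaces the order $N_d/N_e$ in Eq. 3 by $N_d^{1/4}N_e^{-3/4}$ at best.

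The results are asymptotic and concern one update with a fixed taper profile. They do not cover measurement errors, irregular layouts, boundaries, radii chosen from the data, or domain localization. For $\mu=\nu$, Theorems 1 and 2 remain valid, but $\gamma$ can vanish, and we have not determined the critical size in that case. A natural next question is how the exponent changes when the measurement errors are comparable with the posterior spread or larger.
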